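\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,natbib}
\usepackage[linesnumbered,ruled]{algorithm2e}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Reg}{\mathrm{Reg}}

\title{Dynamic Learning of Sequential Choice Bandits\\ with Arbitrary User Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Users differ, their tastes for related messages are correlated, and those tastes change over time. We therefore study the sequential choice bandit problem of Cao and Sun without any model of preferences. A platform offers each user a sequence drawn from $N$ messages with different revenues, and she takes the first one she likes unless fatigue makes her leave earlier. The sets of liked messages are chosen by an adversary. Patience has an increasing failure rate and mean $\mu$. We give a polynomial-time algorithm that earns a fraction $\alpha^*-1/\mu-\eps$ of the payoff of the best sequence in hindsight, where
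\[
\alpha^*=\exp\Big(-\int_0^\infty\frac{y\,dy}{(1+y)(e^y-1)}\Big)\approx0.430,
\]
up to an additive loss of $O_\eps(N\log N)$. The loss depends on neither the horizon nor the length of the sequences. It is optimal up to the logarithm, even for identical users with independent valuations, and $\alpha^*$ cannot be increased unless $\mathrm{NP}=\mathrm{RP}$. Not knowing the patience distribution costs one more logarithm. Finally, against any finite class $\Pi$ of personalized policies the loss is $O_\eps((N/\mu)\log|\Pi|)$, which is again optimal up to a logarithm.
\end{abstract}

\section{Introduction}

A platform that sends marketing messages risks losing a user with every message she ignores. \citet{cao} formalized this as the \emph{sequential choice bandit} (\emph{SC-Bandit}) problem. They showed that an index rule gives the optimal sequence, and that it can be learned with regret $O(N\sqrt{T\log T})$ over $T$ users. Their analysis assumes that each message is accepted independently, with a probability that is the same for all users at all times. The first question they leave open is how to handle preferences that vary over time. Their personalized algorithm comes without a regret bound.

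The assumption matters a great deal. Let all revenues be $1$, and let a user leave with probability $1/n$ after each rejection. Suppose $n^2$ near-duplicate messages all appeal to the same $2/n$ of the users, while $n$ other messages split the population into equal parts. The index rule, applied to the true acceptance rates, lists the duplicates first and earns $O(1/n)$ per user. Listing the other messages earns at least $1-1/e$.

We ask what a platform can guarantee when it assumes nothing about preferences. There are three obstacles. First, a cheap message shown early may divert a user who would have accepted an expensive one, so the payoff is neither monotone nor submodular. Second, sorting by revenue removes this effect, but then each message delays all cheaper ones, and the right trade-off depends on the unknown optimal sequence. Third, a user reveals at most one message that she likes. Testing many messages on one user therefore gives biased feedback, and without a model the bias cannot be corrected. Our contributions are as follows.
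\begin{enumerate}
\item Our main result (Theorem~\ref{T.main}) is an efficient online algorithm for arbitrary preferences, with ratio $\alpha^*-1/\mu-\eps$ and additive loss $O_\eps(N\log N)$. For deterministic patience, which includes the classical ranked bandit problem, the ratio is $1-1/e-\eps$ with the same loss.
\item We obtain the ratio $\alpha^*-1/\mu-\eps$ without knowing the patience distribution (Theorem~\ref{T.unknown}).
\item We compete with arbitrary classes of personalized policies, and with a best sequence that changes over time (Theorem~\ref{T.context} and Corollary~\ref{C.track}).
\item We show that these losses are optimal up to logarithmic factors (Theorem~\ref{T.lower}), and that the ratio is optimal for efficient algorithms as $\mu\to\infty$ (Theorem~\ref{T.hard}).
\end{enumerate}
The lower bound on the loss already holds in the model of Cao and Sun. Thus, for the ratios above, adversarial users take no longer to learn from than identical and independent ones, up to a logarithm.

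\section{Literature review}

\paragraph{Sequential choice and cascading bandits} Cascading bandits were introduced by \citet{kveton}, and \citet{vial} determined their minimax regret. Revenues and abandonment appear in \citet{cao}, \citet{wang} and \citet{chen}. All of these works assume that acceptances are independent, given the observed features.

\paragraph{Ranking for arbitrary users} With equal revenues and lists of fixed length $K$, the ranked bandit algorithm of \citet{radlinski} has $(1-1/e)$-regret $O(K\sqrt{NT\log N})$; see also \citet{sg}. That bound becomes informative after about $K^2N\log N$ users, and ours after $O_\eps(N\log N)$. For weighted sums of monotone submodular functions of the prefixes of a list, \citet{niazadeh} and \citet{wan} obtain ratios $1/2$ and $1-1/e$, with regret $\tilde O(N^{5/3}T^{2/3})$ and $\tilde O(N^{10/3}T^{2/3})$ respectively. Those objectives cover random patience, but not unequal revenues.

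\paragraph{Offline optimization under random patience} For known independent valuations, see \citet{brubach} and \citet{chen}. The closest model to ours is that of \citet{pu}, who study sequential pricing with a known correlated distribution and a random deadline. Our offline problem is the case of theirs in which buyer $i$ has value $0$ or $r_i$. For deadlines with increasing failure rate they obtain the ratio $(1-1/e)/4\approx0.158$. They do not consider learning.

\paragraph{Techniques that we build on} Giving each element of a fractional solution the same share of its value is the idea of contention resolution \citep{cvz,alaei}, which \citet{pu} apply to independent buyers. Our random marks play the role of the colors of \citet{sgk}. Lemma~\ref{L.linear} adapts the non-oblivious gradient of \citet{fw} and \citet{zhang}, which \citet{wan} used for bandits. The weight updates follow \citet{auer}, and our hardness gadget extends the construction of \citet{feige}. What we add on the learning side is a linearization that survives when the rounding depends on the current iterate, and an estimator that tests many messages per user and needs no correction for censoring.

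\section{Model}

The messages form the set $X=\{1,\dots,N\}$, $N\ge2$, and have known revenues $1\ge r_1\ge\dots\ge r_N\ge0$. User $t$ is offered a sequence $\bS^t$ of distinct messages. The platform observes which message she accepts, if any.

\paragraph{Abandonment distribution} User $t$ views at most $W^t\ge1$ messages. The $W^t$ are i.i.d.\ and independent of preferences. We may assume $W^t\le N$. Put
\[
\lambda_k=\Pr(W^t\ge k),\qquad \mu=\sum_k\lambda_k\in[1,N].
\]
Throughout, $\lambda$ has an \emph{increasing failure rate} (IFR): $\lambda_{k+1}/\lambda_k$ is nonincreasing while $\lambda_k>0$. In words, fatigue does not wear off as unwanted messages accumulate. The model of Cao and Sun is the geometric case $\lambda_k=(1-p)^{k-1}$ for $k\le N$, in which $1/\mu\le p+1/N$. The IFR property and the bound $k\lambda_k\le\mu$ give
\begin{equation}\label{E.ifr}
\lambda_{j+k}\le\lambda_{j+1}\lambda_k,\qquad \lambda_{\lceil2\mu\rceil+1}\le1/2 .
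\end{equation}
The platform knows $\lambda$, except in Section~\ref{S.unknown}.

\paragraph{Sequential choice with arbitrary preferences} User $t$ likes the messages in a hidden set $A_t\subseteq X$ and accepts the first of them that she views. The sets $A_1,\dots,A_T$ are arbitrary and fixed in advance. The expected payoff of $\bS=(S_1,S_2,\dots)$ is
\[
U(\bS,A)=r_{S_k}\lambda_k,\qquad k=\min\{j:S_j\in A\},
\]
and is zero if there is no such $k$. We use this formula also for sequences with repetitions. Deleting later copies of a message never lowers $U$.

\paragraph{Objective} Let $\OPT=\max_{\bS}\sum_tU(\bS,A_t)$. The $\alpha$-regret of an algorithm is
\[
\Reg^\alpha(T)=\alpha\,\OPT-E\sum_{t=1}^TU(\bS^t,A_t).
\]
Theorem~\ref{T.hard} shows that an efficient algorithm must settle for $\alpha<1$. Averaging over the $A_t$ extends our upper bounds to random preferences, such as independent valuations $u_{i,t}$ that drift arbitrarily. Running times count operations on real numbers.

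\paragraph{Abandonment cost} Cao and Sun also charge $c\ge0$ when a user abandons, so their payoff can be negative. Adding $c$ to every outcome turns it into ours. Message $i$ then earns $r_i+c$, and ending the sequence is one more message, liked by everybody, that earns $c$. A user accepts this message by reaching the end without abandoning. After dividing revenues by $1+c$, our guarantees apply to this shifted payoff. For $c=0$ there is no shift.

\section{Characterization of the attainable ratio}\label{S.round}

The learner will maintain a \emph{plan} $z\in[0,1]^{N\times N}$ with $\sum_iz_{ik}\le1$ for each $k$. The entry $z_{ik}$ is its belief that the best sequence has message $i$ in position $k$. In this section we turn any plan into a random sequence sorted by revenue.

As in maximum coverage, spending $y$ times the planned space on a pair $(i,k)$ will secure a share $1-e^{-y}$ of its value. If the pair lands in position $j$, ratio $\alpha$ requires $\lambda_j(1-e^{-y})=\alpha\lambda_k$. That is, $y=\psi(\alpha\lambda_k/\lambda_j)$, where
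\[
\psi(x)=-\log(1-x).
\]
By convexity, $\psi(\rho x)\le\rho\psi(x)$ for $\rho\in[0,1]$. The prices in the next definition ensure that there is enough space, whatever the order of the revenues.

\begin{definition}\label{D.cert}
A ratio $\alpha>0$ is \emph{certified} for $\lambda$ if there are an index $m$ with $\lambda_m>\max\{\alpha,2/5\}$, and numbers $P_1,\dots,P_m\in[0,1]$ and $Q_1,\dots,Q_N\ge0$, such that
\[
P_j\,\psi(\alpha\lambda_k/\lambda_j)\le Q_k\ \ (j\le m,\ k\le N),\qquad
\sum_kQ_k\le\sum_jP_j,\qquad \sum_jP_j>\mu/5 .
\]
\end{definition}

\begin{theorem}\label{T.cert}
For every IFR distribution, $\alpha_\mu:=\max\{\alpha^*-1/\mu,\ \alpha^*/2\}$ is certified. For deterministic patience, $1-1/e$ is certified.
\end{theorem}

To construct the prices, define for $y>0$
\[
a(y)=\exp\Big(-\int_y^\infty\frac{dx}{(1+x)(e^x-1)}\Big),\qquad
b(y)=\exp\Big(-\int_0^y\frac{x\,dx}{(1+x)(e^x-1)}\Big).
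\]
The function $a$ increases from $0$ to $1$, and $b$ decreases from $1$ to $\alpha^*$. Since $(\log(a/b))'=1/(e^y-1)$, comparing limits at infinity gives
\begin{equation}\label{E.ab}
\alpha^*a(y)=(1-e^{-y})\,b(y).
\end{equation}
Let $P,Q:[0,1]\to[0,1]$ be the continuous nondecreasing functions with
\[
P(b(y))=\frac1{1+y},\qquad P=0\text{ on }[0,\alpha^*],\qquad Q(a(y))=\frac y{1+y}.
\]
In particular $Q(0)=0$ and $P(1)=Q(1)=1$.

\begin{lemma}\label{L.price}
(i) $P(w)\,\psi(\alpha^*u/w)\le Q(u)$ for all $u\in[0,1]$ and $w\in(\alpha^*,1]$.

(ii) $\sum_kQ(\lambda_k)\le1+\sum_kP(\lambda_k)$ for every IFR distribution.
\end{lemma}

\begin{proof}
(i) By continuity, assume $u=a(y_0)$ and $w=b(y)$. Put $\xi(y)=\psi(\alpha^*u/b(y))$, so that the left side is $\xi(y)/(1+y)$. We have $\xi'=-(e^\xi-1)b'/b$, and hence
\[
\frac{d}{dy}\log\frac{\xi}{1+y}=\frac1{1+y}\left(\frac{(e^\xi-1)/\xi}{(e^y-1)/y}-1\right).
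\]
This has the sign of $\xi(y)-y$, which by \eqref{E.ab} is the sign of $y_0-y$. The maximum is therefore at $y_0$, where it equals $y_0/(1+y_0)=Q(u)$.

(ii) Let $H(u)=\int_u^1(P(w)-Q(w))\,dw/w$. We first show that $H\ge0$. Substituting $w=b(y)$ and $w=a(y)$ gives
\[
\int_0^1P(w)\frac{dw}w=\int_0^\infty\frac{y\,dy}{(1+y)^2(e^y-1)}=\int_0^1Q(w)\frac{dw}w,
\]
so $H(0)=H(1)=0$. Next, $Q(a(y))=P(b(1/y))$. Hence $P-Q$ at $a(y)$ weakly has the sign of $D(y)=\log a(y)-\log b(1/y)$. With the decreasing function $\chi(y)=y/(e^y-1)$,
\[
D'(y)=\frac{\chi(y)-\chi(1/y)}{y(1+y)} .
\]
Thus $D$ increases from $-\infty$ on $(0,1)$ and decreases to $0$ on $(1,\infty)$. So $P-Q$ is first nonpositive and then nonnegative, which gives $H\ge0$.

Let $n$ be the last index with $\lambda_n>0$. Let $\Lambda$ interpolate $\lambda_1,\dots,\lambda_n$ log-linearly on $[1,n]$, and put $\beta_k=\log(\lambda_k/\lambda_{k+1})$. The $\beta_k$ are nondecreasing. If $\beta_k=0$, then $\Lambda=1$ on $[k,k+1]$. Therefore
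\[
\int_1^n(P-Q)(\Lambda(x))\,dx=\sum_{k<n:\ \beta_k>0}\frac{H(\lambda_{k+1})-H(\lambda_k)}{\beta_k}\ge0 .
\]
The inequality is summation by parts, using $H(1)=0$, $H\ge0$ and the monotonicity of $1/\beta_k$. Finally,
\[
\sum_{k\ge2}Q(\lambda_k)\le\int_1^nQ(\Lambda)\le\int_1^nP(\Lambda)\le\sum_kP(\lambda_k).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T.cert}]
Let $m$ be the last index with $\lambda_m>\alpha^*$. Take $P_j=P(\lambda_j)$ and $Q_k=(\alpha_\mu/\alpha^*)Q(\lambda_k)$. The first condition follows from Lemma~\ref{L.price}(i) and the convexity of $\psi$.

Write $\bar P=\sum_jP_j\ge1$ and $\bar Q=\sum_kQ(\lambda_k)$. Part (i) with $w=1$ gives $\bar Q\ge\alpha^*\mu$. Part (ii) then gives both $\bar P\ge\bar Q/2>\mu/5$ and $\bar P\ge\bar Q-1\ge(1-1/(\alpha^*\mu))\bar Q$. These are the other two conditions.

If $W^t\equiv m$, take $P_k=Q_k=1$ for $k\le m$ and $Q_k=0$ for $k>m$.
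\end{proof}

Now fix a certified $\alpha$ and $\eps\in(0,1/10)$, and set
\[
\alpha'=(1-7\eps)\alpha,\qquad y_{kj}=\psi(\alpha'\lambda_k/\lambda_j),\qquad \nu=\eps\mu/N\le\eps .
\]
Algorithm~\ref{A.pack} packs a plan into \emph{slots} $j=1,2,\dots$, each with room $1$. Placing a fraction $\varphi$ of the pair $(i,k)$ in slot $j$ uses room $\varphi z_{ik}y_{kj}$. \emph{Registering} a message in a slot uses room $\nu$, which is reserved for exploration.

\begin{algorithm}[ht]
Open slot $1$\;
\For{$i=1,\dots,N$}{
If the current slot has less than $\nu$ room left, open the next slot\;
Register $i$ in the current slot\;
\For{$k=1,\dots,N$}{
\While{the unplaced fraction of $(i,k)$ does not fit in the current slot}{
Fill the slot with part of it, open the next slot, and register $i$ there\;}
Place the rest of $(i,k)$ in the current slot\;}}
\caption{Packing a plan $z$}\label{A.pack}
\end{algorithm}

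Let $X_j$ be the set of messages registered in slot $j$, and $\varphi_{ikj}$ the fraction of $(i,k)$ placed there. Then $\sum_j\varphi_{ikj}=1$ for every pair, including those with $z_{ik}=0$, and $\varphi_{ikj}>0$ implies $i\in X_j$. Revenues do not increase from one slot to the next.

\begin{lemma}\label{L.fit}
For every plan, Algorithm~\ref{A.pack} opens at most $m$ slots.
\end{lemma}

\begin{proof}
Suppose it is about to open slot $m+1$. Each earlier slot $j$ has less than $\nu$ room left. It holds at most $n_j+1$ registrations, where $n_j$ counts the messages first registered there. So its load $\ell_j=\sum_{i,k}z_{ik}\varphi_{ikj}y_{kj}$ is at least $1-2\nu-\nu n_j$, and
\[
\sum_jP_j\ell_j\ge(1-2\eps)\sum_jP_j-\eps\mu>(1-7\eps)\sum_jP_j .
\]
On the other hand, $P_jy_{kj}\le(1-7\eps)Q_k$ and $\sum_iz_{ik}\le1$ give $\sum_jP_j\ell_j\le(1-7\eps)\sum_kQ_k$. This contradicts Definition~\ref{D.cert}.
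\end{proof}

\paragraph{Sampling a sequence} Independently, each slot $j$ draws at most one message. For each $i\in X_j$, it draws $i$ as a \emph{probe} with probability $\nu$. It draws $i$ as a \emph{regular} message with \emph{mark} $s>0$ according to the density $\sum_kz_{ik}\varphi_{ikj}\one\{s<y_{kj}\}$. These probabilities add up to the room used, and with the remaining probability the slot is empty. The \emph{weight} of message $i$ in slot $j$ is $r_i\lambda_j$. Let $\bL$ be the drawn messages in slot order, with later copies deleted.

\section{Online learning}

\subsection{Algorithm}

Let $K$ be the number of indices with $\lambda_k>\eps$. By \eqref{E.ifr},
\begin{equation}\label{E.K}
K\le\lceil2\mu\rceil\lceil\log_2(1/\eps)\rceil\le3\mu\lceil\log_2(1/\eps)\rceil .
\end{equation}
Split an optimal sequence into its first $K$ messages $\bS'$ and the rest $\bS''$. By \eqref{E.ifr}, its payoff from any user is at most $U(\bS',A)+\eps U(\bS'',A)$. Hence
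\begin{equation}\label{E.trunc}
\max_{\bS\in X^K}\sum_tU(\bS,A_t)\ge(1-\eps)\OPT .
\end{equation}

Algorithm~\ref{A.main} runs multiplicative weights on each of the first $K$ columns of the plan. It explores with probability $\gamma$, and we set $B=5/(2\gamma\nu)$. An exploration round reuses the sampled slots, so it can test many probes on one user.

\begin{algorithm}[ht]
\For{$t=1,\dots,T$}{
For $k\le K$, let column $k$ of $z^t$ be the distribution with $z^t_{ik}\propto(1+\eps)^{\sum_{\tau<t}\hat h^\tau_{ik}/B}$; let the other columns be zero\;
Pack $z^t$ by Algorithm~\ref{A.pack}, sample the slots, form $\bL^t$, and set $\hat h^t=0$\;
With probability $1-\gamma$, offer $\bL^t$ and go to the next user\;
Otherwise, draw $\theta\sim\mathrm{Unif}[0,1]$ and $s\sim\mathrm{Exp}(1)$ independently\;
Discard all drawn messages of weight at most $\theta$, and all regular ones with mark at most $s$\;
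Offer the remaining regular messages, followed by the remaining probes in uniformly random order, with later copies deleted\;
If the user accepts, at position $l$, the probe $i$ of slot $j$, set
$\hat h^t_{ik}=\varphi_{ikj}\one\{s<y_{kj}\}/(\gamma\nu\lambda_l)$ for all $k$\;}
\caption{Exploration and exploitation for arbitrary users}\label{A.main}
\end{algorithm}

By Lemma~\ref{L.fit} we have $l\le m$, so $\lambda_l>2/5$. Thus the entries of $\hat h^t$ lie in $[0,B]$, and at most one of its rows is nonzero. A round takes $O(N^2)$ operations.

\subsection{Regret bound}

For a matrix $h$ and a sequence $\bS$, write $h(\bS)=\sum_kh_{S_k,k}$ and $\langle h,z\rangle=\sum_{i,k}h_{ik}z_{ik}$. The next lemma is the core of the analysis. Probes hide one another from the user, and $\hat h$ does not correct for this. However, a probe is hidden by another probe only if the user likes that other one. Since probes also appear in $\bL$, such a user is served anyway.

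\begin{lemma}[Linearization]\label{L.linear}
Fix a plan $z$ and a set $A$, and let $h=E\hat h$ for one round. There is a number $I\ge0$ such that, for every sequence $\bS$ of length at most $N$,
\[
E\,U(\bL,A)\ge\langle h,z\rangle+I\qquad\text{and}\qquad h(\bS)\ge\alpha'U(\bS,A)-I .
\]
\end{lemma}

\begin{proof}
Generate the order of the probes by independent ranks, uniform on $[0,1]$. For a fixed $\theta$, which we omit from the notation, let $A^j=\{i\in A\cap X_j:r_i\lambda_j>\theta\}$ and
\[
x_j(s)=\sum_{i\in A^j}\sum_kz_{ik}\varphi_{ikj}(y_{kj}-s)^+,\qquad
M(s,\rho)=\prod_j\big(1-x_j(s)-\rho\nu|A^j|\big).
\]
Here $M(s,\rho)$ is the probability that no slot holds a liked message of weight above $\theta$ that is either regular with mark above $s$ or a probe with rank below $\rho$. Let $M_{-j}\ge M$ be the product without its $j$th factor.

Given $\theta$ and $s$, the probability that slot $j$ draws the probe $i$ and that this probe is the first liked entry of the exploration sequence is $\nu\one\{i\in A^j\}\int_0^1M_{-j}(s,\rho)\,d\rho$. The user then reaches it with probability $\lambda_l$, which cancels in $\hat h$. Therefore
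\begin{equation}\label{E.h}
h_{ik}=\sum_j\varphi_{ikj}\int_0^1\!\!\int_0^1\one\{i\in A^j\}\int_0^{y_{kj}}e^{-s}M_{-j}(s,\rho)\,ds\,d\rho\,d\theta .
\end{equation}
Define
\[
\bar M(\rho)=\int_0^\infty e^{-s}M(s,\rho)\,ds\le1,\qquad I=\int_0^1\!\!\int_0^1(1-\bar M(\rho))\,d\rho\,d\theta .
\]

For the first inequality, multiply \eqref{E.h} by $z_{ik}$ and sum. Almost everywhere,
\[
\sum_jM_{-j}\sum_{i\in A^j}\sum_kz_{ik}\varphi_{ikj}\one\{s<y_{kj}\}=-\sum_jx_j'(s)M_{-j}=\partial_sM .
\]
Integrating by parts in $s$, and using $M(0,\rho)\ge M(0,1)$, gives
\[
\langle h,z\rangle=\int_0^1\!\!\int_0^1\big(\bar M(\rho)-M(0,\rho)\big)\,d\rho\,d\theta\le\int_0^1\big(1-M(0,1)\big)\,d\theta-I .
\]
The last integral is the expected largest weight of a liked message in the slots. Both $r_i$ and $\lambda_j$ are nonincreasing along the slots, so the earliest liked message has the largest weight. Its position in $\bL$ is at most its slot number. Hence the integral is at most $E\,U(\bL,A)$.

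The second inequality is trivial if $\bS$ contains no liked message. Otherwise let $i=S_k$ be the first one. For each $j$,
\[
\int_0^{y_{kj}}e^{-s}M_{-j}(s,\rho)\,ds\ge\bar M(\rho)-e^{-y_{kj}}=(1-e^{-y_{kj}})-(1-\bar M(\rho)).
\]
If $\varphi_{ikj}>0$, then $i\in A^j$ exactly when $\theta<r_i\lambda_j$. So \eqref{E.h} yields
\[
h(\bS)\ge h_{ik}\ge\sum_j\varphi_{ikj}\big(r_i\lambda_j(1-e^{-y_{kj}})-I\big)=\alpha'r_i\lambda_k-I.\qedhere
\]
\end{proof}

We also need the usual bound for multiplicative weights. Suppose $n$ experts have gains $g^t\in[0,B]^n$, and let $w^t$ be the distribution with $w^t_i\propto(1+\eps)^{\sum_{\tau<t}g^\tau_i/B}$. In round $t$ the unnormalized total weight grows by a factor of at most $1+\eps\langle g^t,w^t\rangle/B$. Since $\log(1+\eps)\ge\eps(1-\eps)$, taking logarithms gives, for every $i$,
\begin{equation}\label{E.mw}
\sum_t\langle g^t,w^t\rangle\ge(1-\eps)\sum_tg^t_i-\frac{B\log n}\eps .
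\end{equation}

\begin{theorem}[Performance of Algorithm~\ref{A.main}]\label{T.main}
Let $\lambda$ be IFR, let $\alpha$ be certified for $\lambda$, and let $\gamma=\eps\in(0,1/10)$. For every $T$ and all $A_1,\dots,A_T$,
\[
E\sum_{t=1}^TU(\bS^t,A_t)\ \ge\ (1-10\eps)\,\alpha\,\OPT-\frac{8\lceil\log_2(1/\eps)\rceil}{\eps^3}\,N\log N .
\]
In particular, this holds with $\alpha=\max\{\alpha^*-1/\mu,\alpha^*/2\}$, and with $\alpha=1-1/e$ for deterministic patience.
\end{theorem}

\begin{proof}
Fix $\bS\in X^K$. Let $h^t$ and $I_t$ be given by Lemma~\ref{L.linear}, conditionally on the past. Apply \eqref{E.mw} to each column, sum, and take expectations:
\[
E\sum_t\langle h^t,z^t\rangle\ge(1-\eps)E\sum_th^t(\bS)-\frac{KB\log N}\eps .
\]
Insert both inequalities of Lemma~\ref{L.linear}. The terms $I_t$ leave the nonnegative remainder $\eps E\sum_tI_t$, so
\begin{equation}\label{E.core}
E\sum_tU(\bL^t,A_t)\ge(1-\eps)\alpha'\sum_tU(\bS,A_t)-\frac{KB\log N}\eps .
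\end{equation}
The algorithm offers $\bL^t$ with probability $1-\eps$, and exploration has nonnegative payoff. By \eqref{E.trunc}, the coefficient of $\OPT$ is at least $(1-\eps)^3(1-7\eps)\alpha\ge(1-10\eps)\alpha$. Finally $B=5N/(2\eps^2\mu)$, and by \eqref{E.K} the factor $\mu$ cancels in $KB$.
\end{proof}

\subsection{Unknown abandonment distribution}\label{S.unknown}

Users who accept early reveal little about patience, so we do not estimate $\lambda$. We run a small number of guesses in parallel instead.

\begin{theorem}\label{T.unknown}
For every $\eps>0$ there is a polynomial-time algorithm that is not given $\lambda$ and satisfies $\Reg^{\alpha_\mu-\eps}(T)=O_\eps(N\log^2N)$ for every IFR distribution and all $A_1,\dots,A_T$.
\end{theorem}

\begin{proof}
It suffices to obtain the ratio $\alpha_\mu-O(\eps)$ for $\eps<1/10$.

\emph{The guesses.} Let $K'=\lceil(1+\eps)^i\rceil$, where $i\in\mathbb Z$ is largest with $(1+\eps)^i\le(1-\eps)K$. Then $(1-2\eps)K\le K'\le K$, and $K-k\ge\eps K$ for $k<K'$. The slopes $\beta_k=\log(\lambda_k/\lambda_{k+1})$ are nondecreasing, so $(K-k)\beta_k\le\log(1/\eps)$ for these $k$. Hence $\beta_k\le D/K'$, where $D=\log(1/\eps)/\eps$.

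Cut $\{1,\dots,K'-1\}$ into blocks of length $\lceil\eps K'/D\rceil$. Replace each slope by the first slope of its block, rounded down to a multiple of $\eps/K'$. This lowers every partial sum by at most $2\eps$. The new slopes define an IFR distribution $\hat\lambda$ supported on $\{1,\dots,K'\}$, with
\[
\lambda_k\le\hat\lambda_k\le e^{2\eps}\lambda_k\qquad(k\le K').
\]
There are at most $D/\eps+1$ blocks and $D/\eps+1$ slope values. So $\hat\lambda$ belongs to an explicit family of $n=O_\eps(\log N)$ IFR distributions that does not depend on $\lambda$.

By \eqref{E.ifr}, $\sum_{k>K}\lambda_k\le\eps\mu$. The mean of $\hat\lambda$ therefore satisfies $\hat\mu\ge(K'/K)(1-\eps)\mu\ge(1-3\eps)\mu$, and so $\alpha_{\hat\mu}\ge\alpha_\mu-O(\eps)$. Deleting messages from a sequence cannot reduce what the others earn. Keeping the $K'$ best-earning entries in \eqref{E.trunc} thus gives a sequence in $X^{K'}$ with total payoff at least $(1-3\eps)\OPT$, under $\lambda$ and hence under $\hat\lambda$.

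\emph{The algorithm.} Run one copy of Algorithm~\ref{A.main} for each guess, with $\alpha=\alpha_{\hat\mu}$, with $K'$ columns, and with $\gamma=\eps/n$. In each round do one of three things.
\begin{itemize}
\item With probability $\eps$, let a uniformly random copy explore.
\item With probability $\eps$, offer the sequence $\bL^t$ of a uniformly random copy, and credit that copy with $n/\eps$ times the revenue.
\item Otherwise, offer $\bL^t$ of a copy drawn by multiplicative weights on the credits.
\end{itemize}
The credits are unbiased. By \eqref{E.mw}, the expected payoff is at least $(1-3\eps)E\sum_tU(\bL^t,A_t)-n\log n/\eps^2$ for the sequences $\bL^t$ of any one copy.

Consider the copy that uses the guess $\hat\lambda$ constructed above, and define $h$ by \eqref{E.h} with $\hat\lambda$. The factor $\lambda_l/\hat\lambda_l$ no longer cancels exactly, but $e^{-2\eps}h\le E\hat h\le h$ entrywise. Also, payoffs under $\lambda$ are at least $e^{-2\eps}$ times those under $\hat\lambda$. Thus \eqref{E.core} holds for this copy with an extra factor $e^{-4\eps}$ in its leading term. Its additive term is $K'B\log N/\eps=O_\eps(nN\log N)$.
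\end{proof}

\section{Personalization with contextual SC-Bandit}

Suppose the platform sees an arbitrary context $\mathbf x_t$ before serving user $t$. Cao and Sun take valuations to be logistic in the context. We assume no relation between $\mathbf x_t$ and $A_t$, and compete with a finite class $\Pi$ of policies that map contexts to sequences of distinct messages.

Only the plan in Algorithm~\ref{A.main} changes. Give policy $\pi$ a probability $w^t_\pi$ proportional to $(1+\eps)^{\sum_{\tau<t}\hat h^\tau(\pi(\mathbf x_\tau))/B}$, and put
\[
z^t_{ik}=\sum_{\pi\in\Pi}w^t_\pi\,\one\{\pi(\mathbf x_t)\text{ has message $i$ in position }k\}.
\]
A round now takes time polynomial in $N$ and $|\Pi|$.

\begin{theorem}\label{T.context}
Under the assumptions of Theorem~\ref{T.main}, this algorithm satisfies
\[
E\sum_tU(\bS^t,A_t)\ge(1-9\eps)\,\alpha\max_{\pi\in\Pi}\sum_tU(\pi(\mathbf x_t),A_t)-\frac{5}{2\eps^3}\cdot\frac N\mu\log|\Pi| .
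\]
\end{theorem}

\begin{proof}
At most one row of $\hat h^t$ is nonzero, and $\pi(\mathbf x_t)$ has no repetitions. So the gain $\hat h^t(\pi(\mathbf x_t))$ lies in $[0,B]$. Its average under $w^t$ is $\langle\hat h^t,z^t\rangle$. One application of \eqref{E.mw}, followed by Lemma~\ref{L.linear}, gives \eqref{E.core} with $\pi(\mathbf x_t)$ in place of $\bS$ and with additive term $B\log|\Pi|/\eps$. Multiply by $1-\eps$.
\end{proof}

For a given class, the loss \emph{decreases} as users become more patient. Taking time as the context lets the benchmark follow changing tastes.

\begin{corollary}\label{C.track}
Given $J$, let $\OPT_J$ be the best total payoff of a schedule that changes its sequence at most $J-1$ times. A polynomial-time algorithm earns at least $(1-10\eps)\alpha\,\OPT_J-O_\eps(JN\log(NT))$ in expectation.
\end{corollary}

\begin{proof}
In each of the $K$ columns, use as experts the paths in $X^T$ with at most $J-1$ changes, as in \citet{hw}. There are at most $(NT)^J$ paths. Their total weight on each message at time $t$ is computed by dynamic programming over time, the current message and the number of changes. Apply \eqref{E.trunc} on each constant piece of the best schedule, and repeat the proof of Theorem~\ref{T.main}.
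\end{proof}

\section{Lower bounds}

\subsection{The additive loss}

\begin{theorem}\label{T.lower}
Let $\alpha\in(0,1]$, let $\lambda$ be IFR, and suppose $\lfloor N/\lceil2\mu\rceil\rfloor\ge48/\alpha$. For $T\ge N$, every algorithm has worst-case $\alpha$-regret $\Omega(\alpha^2N)$, regardless of running time. For every $J$ and $T\ge JN$, the worst-case $\alpha$-regret is $\Omega(\alpha^2JN)$ against $\OPT_J$, and also against some class with $\log|\Pi|\le3J\mu\log N$.
\end{theorem}

\begin{proof}
Let $n=\lceil2\mu\rceil\le3\mu$, $d=\lfloor N/n\rfloor$, $u=1/(2n)$ and $T_0=\lfloor\alpha nd/48\rfloor$. All revenues are $1$. Form $n$ groups of $d$ messages, and choose one \emph{good} message uniformly in each. Each of the first $T_0$ users likes each good message independently with probability $u$, and likes nothing else. Later users like nothing. By \eqref{E.ifr}, listing the good messages earns at least $\frac u2\sum_{k\le n}\lambda_k\ge u\mu/4\ge1/24$ from each of the first $T_0$ users.

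Call a group \emph{exposed} once it has had an acceptance or $nd$ views. In an unexposed group where message $i$ has had $V_i$ views, the posterior probability that $i$ is good is proportional to $(1-u)^{V_i}$. These numbers sum to at least $d-und=d/2$. So the next view in that group is accepted with probability at most $2u/d$.

The first $T_0$ users make at most $\mu T_0\le nT_0/2$ views in expectation. Hence the expected number of acceptances in unexposed groups is at most $T_0/(2d)$, and the expected number of groups exposed by time $T_0$ is at most $T_0/d$. An exposed group yields at most $u$ per user. The expected payoff is therefore at most
\[
\frac{T_0}{2d}+\frac{uT_0^2}d\le\frac{\alpha T_0}{48},
\]
and the $\alpha$-regret is at least $\alpha T_0/48=\Omega(\alpha^2N)$.

For the other claims, run $J$ independent instances of length $T_0$ in turn, with the index of the instance as the context. Let $\Pi$ consist of the $d^{nJ}$ choices of good messages.
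\end{proof}

The last bound is $\Omega\big(\alpha^2(N/\mu)\log|\Pi|/\log N\big)$, which matches Theorem~\ref{T.context} up to the logarithm.

\subsection{The ratio}

\begin{theorem}\label{T.hard}
Let $\alpha>\alpha^*$ and $\zeta>0$. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm guarantees $\Reg^\alpha(T)\le\mathrm{poly}(N)\,T^{1-\zeta}$. This holds even for i.i.d.\ users and known geometric patience with arbitrarily large $\mu$.
\end{theorem}

We build instances in which any useful number of cheap messages diverts almost all high-revenue users, unless those messages encode a solution to an NP-hard problem.

We use the hardness of Label Cover \citep{almss,raz}. An instance is a biregular bipartite graph $(V,V',\mathcal E)$ with maps $\pi_e:\Sigma\to\Sigma'$. Labelings $\sigma:V\to\Sigma$ and $\sigma':V'\to\Sigma'$ satisfy $e=(v,w)$ if $\pi_e(\sigma(v))=\sigma'(w)$. For every $\delta>0$ there are alphabets for which it is NP-hard to distinguish instances where all edges can be satisfied (\textsc{Yes}) from those where at most a $\delta$ fraction can (\textsc{No}). By taking disjoint copies, $n=|V|$ may be assumed large.

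\begin{lemma}\label{L.gadget}
Fix $\eta\in(0,1)$ and $C\ge1$. For small enough $\delta$, a Label Cover instance yields in polynomial time a set $Z$ and explicit distributions of random subsets $G,G'\subseteq Z$ with the following properties, where $g(S)=\Pr(G\cap S\ne\emptyset)$.
\begin{itemize}
\item \textsc{Yes}: some $O\subseteq Z$ with $|O|=n$ has $g(O)=1$ and $\Pr(G'\cap O\ne\emptyset)\le\eta$.
\item \textsc{No}: every $S$ with $|S|\le Cn$ has $g(S)\le1-e^{-|S|/n}+\eta$. If also $g(S)\ge\eta$, then $\Pr(G'\cap S=\emptyset)\le\eta$.
\end{itemize}
\end{lemma}

\begin{proof}
Choose an integer $D$ with $(1-\eta/2)^D\le\eta$. Choose an integer $k\ge D/\eta$ with $(1-1/k)^{kx}\ge e^{-x}-\eta/2$ on $[0,C]$. Let $R=4kC/\eta$, $\delta=\eta/(4k^2R^2)$ and $Z=V\times\Sigma$.

Draw a uniform $w\in V'$, independent uniform edges $e_j=(v_j,w)$ for $j\le k$, and a uniform map $f:\Sigma'\to\{1,\dots,k\}$. Put
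\[
G=\bigcup_j\{(v_j,\sigma):f(\pi_{e_j}(\sigma))=j\},\qquad G_0=\bigcup_j\{(v_j,\sigma):f(\pi_{e_j}(\sigma))=1\}.
\]
Let $G'$ be the union of $D$ independent copies of $G_0$.

In the \textsc{Yes} case, let $O$ be the graph of a satisfying labeling of $V$. The labels of all the $v_j$ project to $\sigma'(w)$. So $G$ always meets $O$, and $G_0$ meets it with probability $1/k$.

In the \textsc{No} case, let $S(v)$ be the set of labels that $S$ gives to $v$. Call the edges \emph{clean} if the sets $\pi_{e_j}(S(v_j))$ are pairwise disjoint. By Markov's inequality, some $|S(v_j)|$ exceeds $R$ with probability at most $kC/R$. For $j\ne j'$, the probability that both sizes are at most $R$ and the two projections intersect is at most $R^2\delta$. Indeed, label each $v$ uniformly from $S(v)$, and label each $w$ by projecting an independent such label from a random neighbor. In expectation this satisfies a fraction of edges at least $R^{-2}$ times that probability. So the edges are clean with probability at least $1-\eta/2$.

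Given clean edges, $G$ and $G_0$ each meet $S$ with probability $1-(1-1/k)^Y$, where $Y=\sum_j|\pi_{e_j}(S(v_j))|$. Since $EY\le k|S|/n$, Jensen's inequality gives the bound on $g(S)$. Moreover, $G_0$ meets $S$ with probability at least $g(S)-\eta/2$, which gives the bound for $G'$.
\end{proof}

The next lemma chooses how much value each revenue level carries.

\begin{lemma}\label{L.profile}
For every $\omega>0$ there are $\Delta\in(0,1)$ and $v_1,\dots,v_L>0$ such that $\sum_\ell v_\ell e^{-\ell\Delta}\ge1/\alpha^*-\omega$ and
\[
\sum_\ell v_\ell(1-e^{-x_\ell})\exp\Big(-\Delta\sum_{\ell'>\ell}x_{\ell'}\Big)\le1+\omega\qquad\text{for all }x_1,\dots,x_L\ge0 .
\]
\end{lemma}

\begin{proof}
For $\tau>0$ define $y=y(\tau)$ by $a(y)=e^{-\tau}$, so that $y'=-(1+y)(e^y-1)$. Let $F(\tau)=1/((1+y)b(y))$ and $v(\tau)=e^yF(\tau)$. Differentiation gives
\begin{equation}\label{E.hjb}
F'=(e^y-1-y)F=\max_{x\ge0}\big[v(1-e^{-x})-xF\big].
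\end{equation}
So $F$ increases to its limit $1$. By \eqref{E.ab},
\[
\int_0^\infty v(\tau)e^{-\tau}d\tau=\frac1{\alpha^*}\int_0^\infty\frac{dy}{(1+y)^2}=\frac1{\alpha^*}.
\]
Take a compact interval in $(0,\infty)$ that carries all but $\omega/2$ of this integral. Divide it by points $\tau_0<\dots<\tau_L$ at spacing $\Delta$, and let $v_\ell=\Delta v(\tau_{\ell-1})$. The first claim holds for small $\Delta$.

The supremum in the second claim is $\Phi_L$, where $\Phi_0=0$ and
\[
\Phi_\ell=\sup_{x\ge0}\big[v_\ell(1-e^{-x})+e^{-\Delta x}\Phi_{\ell-1}\big].
\]
The right side is nondecreasing and $1$-Lipschitz in $\Phi_{\ell-1}$. If $\Phi_{\ell-1}$ is replaced by $F(\tau_{\ell-1})$, the maximizer is $x=y(\tau_{\ell-1})/(1-\Delta)$, which is uniformly bounded. Expanding $e^{-\Delta x}$ and using \eqref{E.hjb}, the value is then at most $F(\tau_\ell)+O(\Delta^2)$. By induction, $\Phi_L\le F(\tau_L)+O(L\Delta^2)\le1+O(\Delta)$.
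\end{proof}

\begin{proof}[Proof of Theorem~\ref{T.hard}]
Take $\Delta$ and $v_1,\dots,v_L$ from Lemma~\ref{L.profile}; by a small perturbation they may be assumed rational. Apply Lemma~\ref{L.gadget} with a small rational $\eta$ and an integer $C$ such that $e^{-\Delta C}\le\eta$.

The messages are $L$ copies of $Z$, and those in copy $\ell$ have revenue $\eta^{L-\ell}$. Patience is geometric, with continuation probability $q=1-\Delta/n$. A user has type $\ell$ with probability $\kappa v_\ell\eta^{\ell-L}$, where $\kappa$ is a normalizing constant. She likes a sample of $G$ in copy $\ell$, an independent sample of $G'$ in each lower copy, and nothing in higher copies.

In the \textsc{Yes} case, offer the copies of $O$ in the order $1,\dots,L$. This earns at least $\kappa(1-L\eta)\sum_\ell v_\ell q^{\ell n}$, and $q^n\to e^{-\Delta}$ as $n\to\infty$.

In the \textsc{No} case, consider any sequence. Positions after $Cn$ earn at most $\kappa\eta\sum_\ell v_\ell$, so delete them. Let $t_0$ be one more than the remaining length. Let $t_\ell$ be the first position before $t_{\ell-1}$ at which the messages shown so far from copy $\ell$ reach $g\ge\eta$, and let $t_\ell=t_{\ell-1}$ if there is none. Put $x_\ell=(t_{\ell-1}-t_\ell)/n$. In units of $\kappa v_\ell$, type $\ell$ contributes at most
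\begin{itemize}
\item $\eta$ by accepting a message from a lower copy, since its revenue is smaller by a factor of $\eta$ or less;
\item $\eta$ by accepting from copy $\ell$ before position $t_\ell$;
\item $\eta$ by accepting from copy $\ell$ at position $t_{\ell-1}$ or later, since she must first pass messages from one lower copy that have $g\ge\eta$;
\item $q^{t_\ell-1}(1-e^{-x_\ell}+\eta)$ by accepting from copy $\ell$ in the $nx_\ell$ positions in between.
\end{itemize}
We have $t_\ell-1\ge n\sum_{\ell'>\ell}x_{\ell'}$ and $q^n\le e^{-\Delta}$. By Lemma~\ref{L.profile}, every sequence therefore earns at most
\[
U_{\rm no}=\kappa\Big(1+\omega+5\eta\sum_\ell v_\ell\Big).
\]

Choose $\omega$ and then $\eta$ small, and $n$ large. Then $\alpha$ times the \textsc{Yes} payoff exceeds $U_{\rm no}$ by a positive constant. Simulate the supposed algorithm on i.i.d.\ users for a sufficiently large polynomial $T$, and compute the exact expected payoff of each sequence it offers. In the \textsc{No} case none exceeds $U_{\rm no}$. In the \textsc{Yes} case their average exceeds $U_{\rm no}$ by a constant in expectation. Payoffs are at most $1$, so one of them exceeds $U_{\rm no}$ with constant probability. This places an NP-hard problem in RP.
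\end{proof}

\section{Conclusion}

We studied the SC-Bandit problem with no assumption on what users like. An efficient algorithm earns a fraction $\alpha^*-1/\mu-\eps$ of the optimal payoff after a one-time loss that is nearly linear in the number of messages. The guarantee extends to unknown patience, to personalized policies and to changing benchmarks. For fixed $\eps$, the loss in each case is optimal up to logarithms once $N$ is a sufficiently large multiple of $\mu$.

Several questions remain. First, our ratio is shown to be optimal only as $\mu$ grows, and we do not know whether the term $1/\mu$ can be removed at the same loss. Second, we have not determined the best dependence on $\eps$. Third, the personalized algorithm enumerates $\Pi$, and it would be useful to replace this by calls to an optimization oracle.

\end{document}
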